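# Sharp High-Dimensional Rates for Score Estimation in Reflected Diffusion Models with General Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A reflected diffusion model on $[0,1]^d$ needs an estimate of the score of its forward process. A recent physics-informed approach aims at an error bound that is uniform in time, independent of the dimension and valid for general drifts. We determine what such a bound can be. Suppose that the data density is bounded above and below, and that the $L^2$ norms of its derivatives of order at most $\beta$ have bounded $\ell_r$ norm. For the Sobolev ball ($r=2$), the minimax squared score error at time $t$ from $N$ samples in high dimension is $\exp(-(1+o(1))\pi^2t\log N/\log d+O(1))$, so no dimension-free rate exists. For every $r<2$, the dependence on the dimension saturates at

$$\exp\Big(-(2\pi+o(1))\sqrt{\beta(2/r-1)\,t\log N}\Big),$$

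and this rate persists up to $d=\exp(N^{1-\eta})$. The upper and lower bounds hold, with the same leading constants, for every bounded drift that is Lipschitz in time, however rough it is in space. A single solution of the Fokker–Planck equation attains the upper bound on a whole time interval.

## 1 Introduction

Reflected diffusion models (Lou & Ermon, 2023) keep both the noising and the generating process inside the data domain. Their accuracy is controlled by the error in the score $s_t=\nabla\log p_t$ of the forward marginals. They are used when $d$ is far larger than $\log N$, where classical rates such as $N^{-\beta/(2\beta+d)}$ say nothing.

Our starting point is *Solving Reflected Diffusion Models: A PINNs-Based Method* (Anonymous), called the PINN paper below. It fits a solution of the Fokker–Planck equation to the data and takes its logarithmic gradient. This needs no formula for the transition kernel, so general drifts are allowed. For Sobolev densities bounded above and below, the paper states an error of order $N^{-1/4}$ with a constant independent of $d$.

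We solve the minimax problem behind that statement. The stated rate turns out to be unattainable. Dimension-free estimation is nevertheless possible under any $\ell_r$ summability of the derivatives with $r<2$, and we find its exact exponent.

### 1.1 Main Contributions

**The minimax exponent.** Theorem 4.3 gives matching upper and lower bounds for dimensions from polylogarithmic to almost exponential in $N$. It identifies the threshold $r=2$, the dimension at which the risk saturates, and the leading constant in the exponent.

**Independence of the drift.** Both bounds hold for each individual drift. This is not a routine perturbation statement. A rough drift can couple all coordinates and destroy the summability of the derivatives, and even the first eigenspace of the Laplacian can have dimension far larger than $N$. Our main tool is a dimension-free trace bound for the Fokker–Planck propagator (Theorem 3.1).

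**Pointwise summability.** Without drift, the same dimension-free rate holds on a larger class in which the relevant coordinates may vary with the location (Theorem 4.6). The upper bound then covers densities that are Lipschitz for the $\ell_\infty$ metric.

### 1.2 Related Works

**Score estimation.** Oko et al. (2023), Zhang et al. (2024) and Dou et al. (2024) prove minimax rates in fixed dimension. Holk et al. (2024; 2026) treat reflected models, including low-dimensional data. Cole & Lu (2024) obtain dimension-independent exponents from a neural representation of the log-density. Liu et al. (2026) prove a fixed-time rate $\tilde O(N^{-(d+3)/(2d+3)})$ with constants depending on $d$. These results do not determine the minimax risk in our regime, even for zero drift.

**High-dimensional estimation.** The cost $d^k$ of learning interactions of degree $k$ is familiar from Ghorbani et al. (2021). Bizeul & Klartag (2025) obtain the rate $\log d/\log N$ for Euclidean Lipschitz regression, the closest analogue of our case $r=2$. Austin (2016) shows that $\ell_\infty$-Lipschitz functions are close to functions of few coordinates.

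**Borrowed methods.** Inequality (5) is a determining-modes estimate in the sense of Foias & Prodi (1967), and it starts from the same energy identity as the PINN paper. Inequality (6) is a path-space relative of the Hilbert–Schmidt bound for $a(x)b(-i\nabla)$ (Simon, 2005). Lemma A.5 adapts the Bohnenblust–Hille recursion of Bayart et al. (2014), with random splitting as in Kelman et al. (2020) and Ivanisvili (2026). Eskenazis & Ivanisvili (2022) introduced such inequalities to learning theory.

### 1.3 Basic Settings, Symbols and Notations

Let $\Omega=[0,1]^d$ and $\ell=\log N$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q(\Omega)$ norm. Fix an integer $\beta\ge1$ and numbers $0<r\le2$, $R>0$ and $0<m<1<M$. Define

$$|u|_{\beta,r}=\Big(\sum_{1\le|\alpha|\le\beta}\|D^\alpha u\|_2^r\Big)^{1/r},\qquad \sigma=\beta\Big(\frac2r-1\Big),$$

$$\mathcal P=\Big\{p:\ \int_\Omega p=1,\ \ m\le p\le M,\ \ |p|_{\beta,r}\le R\Big\}.$$

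For $r=2$ this is an $H^\beta$ ball. For every $r$ it is invariant under permutations of the coordinates.

We also fix times $0<t_0<T$, a drift bound $A$ and a tolerance $\eta\in(0,1/10)$. Constants $c,C$, and the meaning of "$N$ large", depend only on these fixed parameters and on the Lebesgue exponents in use. They never depend on $d$ or on the particular drift or density.

## 2 Background

### 2.1 Reflected Diffusion Models

The forward process is

$$d\mathbf X_t=\mathbf f(t,\mathbf X_t)\,dt+d\mathbf B_t+d\mathbf L_t,\qquad \mathbf X_0\sim p,$$

with normal reflection and a known measurable drift satisfying $|\mathbf f|\le A$. A positive Lipschitz diffusion coefficient $g(t)$ reduces to this case by the time change $t\mapsto\int_0^tg^2$. The density $p_t$ is the weak solution of

$$\partial_tu=\nabla\cdot(\tfrac12\nabla u-\mathbf fu),\qquad(\tfrac12\nabla u-\mathbf fu)\cdot\mathbf n=0\ \text{ on }\partial\Omega.\tag{1}$$

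Let $S_{\tau,t}$ be the solution operator from time $\tau$ to time $t$. Put $S_t=S_{0,t}$ and $\rho_t=S_t1$. By positivity, $m\le p\le M$ implies $m\rho_t\le p_t\le M\rho_t$.

### 2.2 Unfolding and Change of Measure

We identify functions on $\Omega$ with coordinatewise even functions on $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$, equipped with its uniform probability measure. Extend $f_i$ oddly in $x_i$ and evenly in the other variables. Then (1) becomes the same equation on the torus.

Let $Y_t=Y_0+B_t$ be Brownian motion on $\mathbb T^d$ with uniform $Y_0$, and let

$$Z_{\tau,t}=\exp\Big(\int_\tau^t\mathbf f(a,Y_a)\cdot dB_a-\frac12\int_\tau^t|\mathbf f(a,Y_a)|^2da\Big).$$

Girsanov's theorem gives $\mathbb EZ_{\tau,t}=1$ and

$$\langle S_{\tau,t}u,v\rangle=\mathbb E\big[Z_{\tau,t}\,u(Y_\tau)\overline{v(Y_t)}\big],\qquad \mathbb EZ_{\tau,t}^q\le e^{|q(q-1)|A^2T/2}\quad(q\in\mathbb R).\tag{2}$$

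With $H_t=e^{t\Delta/2}$, solutions also satisfy Duhamel's formula

$$u_t=H_{t-\tau}u_\tau-\int_\tau^tH_{t-a}\nabla\cdot(\mathbf f_au_a)\,da.\tag{3}$$

A *frequency set* is a subset $\Lambda\subset\mathbb Z^d$ that is invariant under sign changes of coordinates. Let $P_\Lambda$ be the projection onto the characters $\chi_\nu(x)=e^{i\pi\nu\cdot x}$ with $\nu\in\Lambda$. Let $\Pi_K$ be the projection onto $\{|\nu|^2\le K\}$. The corresponding real orthonormal basis of $L^2(\Omega)$ is

$$e_\nu(x)=\prod_{i\in\operatorname{supp}\nu}\sqrt2\cos(\pi\nu_ix_i),\qquad\nu\in\mathbb N^d.$$

## 3 Main Results

### 3.1 Determining Modes of the Fokker–Planck Equation

For an integer $K\ge0$, define a positive operator on $L^2(\Omega)$ and a local counting function:

$$G_K=\int_0^TS_\tau^*\Pi_KS_\tau\,d\tau,\qquad \mathcal N_K(\Lambda)=\sup_{\omega\in\mathbb Z^d}\#\{\nu\in\Lambda:|\nu-\omega|^2\le K\}.\tag{4}$$

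**Theorem 3.1.** *For every measurable drift with $|\mathbf f|\le A$, every $u\in L^2(\Omega)$, every $t\le T$ and every frequency set $\Lambda$,*

$$\|S_tu\|_2^2\le C\Big(e^{-(1-\eta)\pi^2Kt}\|u\|_2^2+K\langle u,G_Ku\rangle\Big),\tag{5}$$

$$\operatorname{tr}(P_\Lambda G_KP_\Lambda)\le Te^{A^2T}\,\mathcal N_K(\Lambda).\tag{6}$$

Inequality (5) says that the low modes along the trajectory determine the solution up to an exponentially small error. Inequality (6) limits how many directions of the initial condition can feed those modes. Its right side depends only on the local density of $\Lambda$, and not on the rank of $\Pi_K$.

### 3.2 The Score Estimator

Let $W(\Lambda,K)$ be the span of the eigenvectors of $P_\Lambda G_KP_\Lambda$ whose eigenvalues exceed $N^{-\eta}$. We use a finite list $\mathcal W$ of such spaces.

If $r=2$, the list has the single member $W(\mathbb Z^d,K)$ with $K=\lfloor(1-3\eta)\ell/\log d\rfloor$.

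If $r<2$, consider families $\mathcal F$ of nonempty subsets of $\{1,\dots,d\}$ of size at most $\beta$. Put

$$\Lambda(\mathcal F)=\{\nu:\text{every nonempty }I\subset\operatorname{supp}\nu\text{ with }|I|\le\beta\text{ belongs to }\mathcal F\}.$$

Define the scales

$$D_j=2^j\lceil\ell^{2/\eta}\rceil,\qquad K_j=\lfloor(1-3\eta)\ell/\log D_j\rfloor,\qquad0\le j\le J,$$

where $J$ is the first index with $\log D_J\ge\ell^{2/3}$. The list consists of all spaces $W(\Lambda(\mathcal F)\setminus\Lambda(\mathcal F'),K_j)$ with $j\le J$ and $|\mathcal F|,|\mathcal F'|\le D_j^\beta$.

---

**Algorithm 1** Score estimation under the Fokker–Planck constraint

1. For each $W\in\mathcal W$, evaluate an orthonormal basis of $W$ at the data. Apply the mean estimator of Lemma A.1(d) with failure probability $1/(N|\mathcal W|)$. This gives an estimate $\hat\theta_W$ of the orthogonal projection $P_Wp$.
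2. From a fixed countable $L^2$-dense subset of $\mathcal P$, choose $\hat p$ minimizing $\max_W\|P_W\hat p-\hat\theta_W\|_2$ to within $1/N$.
3. **Return** $\hat p_t=S_t\hat p$ and $\hat s_t=\nabla\log\hat p_t$.

---

The output has zero interior and boundary residual in (1).

## 4 Theoretical Guarantees

### 4.1 Minimax Error of Score Estimation

**Assumption 4.1.** The data are $N$ independent samples from some $p\in\mathcal P$.

**Assumption 4.2.** The drift is measurable, $|\mathbf f(t,x)|\le A$, and $|\mathbf f(t,x)-\mathbf f(t',x)|\le A|t-t'|$.

For a given drift, define the minimax risk over all, possibly randomized, estimators:

$$\mathcal R(t)=\inf_{\hat s}\sup_{p\in\mathcal P}\mathbb E\|\hat s-s_t\|_{L^2(p_t)}^2.$$

Define also the exponent

$$\mathcal E(t)=\min_{0<x\le\log d}\Big\{\sigma x+\frac{\pi^2t\log N}{x}\Big\}.$$

**Theorem 4.3.** *There is a constant $C$ such that the following holds under Assumptions 4.1 and 4.2. If $N\ge C$ and $(\log N)^C\le d\le\exp(N^{1-\eta})$, then*

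$$C^{-1}e^{-(1+\eta)\mathcal E(t)}\le\mathcal R(t)\le Ce^{-(1-\eta)\mathcal E(t)}\qquad\text{for all }t\in[t_0,T].\tag{7}$$

*Moreover, with probability at least $1-1/N$, Algorithm 1 with tolerance $\eta/7$ satisfies*

$$\|\hat s_t-s_t\|_{L^2(p_t)}^2+\mathrm{KL}(p_t\|\hat p_t)\le Ce^{-(1-\eta)\mathcal E(t)}\qquad\text{for all }t\in[t_0,T].\tag{8}$$

*Remark 4.4.* The exponent has three regimes.

| Class | Dimension | $\mathcal E(t)$ |
|---|---|---|
| $r=2$ | whole range | $\pi^2t\log N/\log d$ |
| $r<2$ | $\log d\le\pi\sqrt{t\log N/\sigma}$ | $\sigma\log d+\pi^2t\log N/\log d$ |
| $r<2$ | $\log d\ge\pi\sqrt{t\log N/\sigma}$ | $2\pi\sqrt{\sigma t\log N}$ |

For $r=2$, extra smoothness does not improve the exponent. The upper limit on $d$ is nearly necessary. For $\mathbf f=0$, Fano's inequality applied to the densities $1+c\cos\pi x_i$ rules out consistency once $\log d\ge CN$.

*Remark 4.5.* Take $r=2$, $\mathbf f=0$ and $d=N$. Then $\mathcal R(t)\ge c$ for all large $N$. The hard densities in Appendix A.4 are smooth on the torus, and for $r=2$ their prior does not depend on $t$. The time-integrated error is therefore also bounded below.

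Simulated collocation points add no information about $p$. Hence the dimension-independent rate in Theorem 4.5 of the PINN paper cannot hold. Its proof applies a Monte Carlo bound for a fixed parameter to the data-dependent minimizer.

For $1\le r<2$, let $\mathcal P_*$ be defined like $\mathcal P$, with $|u|_{\beta,r}$ replaced by

$$|u|_*=\Big\|\Big(\sum_{1\le|\alpha|\le\beta}|D^\alpha u|^r\Big)^{1/r}\Big\|_2.$$

Minkowski's inequality gives $\mathcal P\subset\mathcal P_*$. For $\beta=r=1$, the class $\mathcal P_*$ contains every density with values in $[m,M]$ that is $R$-Lipschitz for the $\ell_\infty$ metric.

**Theorem 4.6.** *Let $\mathbf f=0$ and $1\le r<2$. There is $C$ such that, for $N\ge C$ and $C\sqrt{\log N}\le\log d\le N^{1/C}$, the minimax risk over $\mathcal P_*$ satisfies (7) with $\mathcal E(t)=2\pi\sqrt{\sigma t\log N}$.*

### 4.2 Convergence of the Backward Process

The backward process with score $\hat s$ is the time reversal of the forward process started from $\hat p$. Run its transitions from a prior $p_{\rm prior}$ at time $T$ down to time $t$, and call the resulting law $p_t^{\rm gen}$.

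**Corollary 4.7.** *On the event (8), for all $t\in[t_0,T]$,*

$$\mathrm{KL}(p_t\|p_t^{\rm gen})\le\mathrm{KL}(p_T\|p_{\rm prior})+Ce^{-(1-\eta)\mathcal E(t)}.$$

*Proof.* The laws of $(\mathbf X_t,\mathbf X_T)$ under $p$ and $\hat p$ have relative entropy $\mathrm{KL}(p_t\|\hat p_t)$. By the chain rule, this bounds the average relative entropy between their backward kernels. A second use of the chain rule, followed by data processing, gives the claim. ∎

## 5 Conclusions

In high dimension, the exponent of score estimation is determined by the summability of the derivatives of the data density and by the first Neumann eigenvalue $\pi^2$. A bounded drift neither improves nor worsens it. On our scale of classes, a dimension-free rate exists exactly when $r<2$.

The results concern positive times and the leading term of the exponent. They are statistical, and we make no claim about computational cost or network training. As in the PINN paper, the constants depend on the Euclidean size of the drift. An unscaled Ornstein–Uhlenbeck drift is therefore not covered uniformly in $d$.

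## A Appendix

### A.1 Auxiliary Lemmas

**Lemma A.1** (Known results). *All constants below are independent of the dimension.*

(a) *(Bakry, 1987.) The vector Riesz transform $\nabla(-\Delta)^{-1/2}$ is bounded on mean-zero functions in $L^q(\mathbb T^d)$ for $1<q<\infty$. Composing it with its adjoint gives $\|\nabla\Delta^{-1}\nabla\cdot F\|_q\le C_q\|F\|_q$.*

(b) *(Weissler, 1980, tensorized.) With $\lambda=e^{-\pi^2t/2}$, we have $\mathbb E|u(Y_0)v(Y_t)|\le\|u\|_{1+\lambda}\|v\|_{1+\lambda}$.*

(c) *(Pisier, 1986.) On $\Omega$, $\|\psi-\int\psi\|_{3/2}\le C\|\nabla\psi\|_{3/2}$. This is the Gaussian inequality, transported by the coordinatewise Gaussian distribution function.*

(d) *(Lugosi & Mendelson, 2019.) Given $N\ge C\log(2/\delta)$ i.i.d. vectors with covariance $\Sigma$, there is an estimator of their mean whose squared error is at most $C(\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta))/N$ with probability at least $1-\delta$.*

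(e) *(Rio, 2009.) If $q\ge2$, $a\in\mathbb R$ and $w$ has mean zero, then $\|a+w\|_q^2\le a^2+(q-1)\|w\|_q^2$.*

**Lemma A.2** (Smoothing). *Let Assumption 4.2 hold, let $2\le q<\infty$, and let $0\le\tau<t\le T$ with $t-\tau\ge\delta$. With constants also depending on $\delta$:*

(a) $\|S_{\tau,t}u\|_q+\|\nabla S_{\tau,t}u\|_q\le C\|u\|_q$.

(b) $\|S_{\tau,t}u\|_{q_0}\le C\|u\|_2$ *for some $q_0=q_0(\delta)>2$.*

(c) $\|\rho_t\|_q+\|1/\rho_t\|_q\le C$.

*Proof.* (a) Let $\zeta$ be a standard Gaussian vector. For a unit vector $\theta$,

$$\theta\cdot\nabla H_av(x)=a^{-1/2}\,\mathbb E[v(x+\sqrt a\zeta)\,\theta\cdot\zeta].$$

Hölder's inequality gives $|\nabla H_av|\le Ca^{-1/2}(H_a|v|^q)^{1/q}$ for every $1<q<\infty$. Integration and duality yield

$$\|\nabla H_av\|_q\le Ca^{-1/2}\|v\|_q,\qquad\|H_a\nabla\cdot F\|_q\le Ca^{-1/2}\|F\|_q.\tag{9}$$

Integrating $\nabla v$ along the segment from $x$ to $x+\sqrt h\zeta$, and using translation invariance, gives $\|(H_h-I)v\|_q\le C\sqrt h\|\nabla v\|_q$. Therefore

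$$\|(H_h-I)H_av\|_q\le C\min\{1,\sqrt{h/a}\}\,\|v\|_q\le C(h/a)^{1/4}\|v\|_q.\tag{10}$$

Shift time so that $\tau=0$, and normalize $\|u\|_q=1$. Picard iteration of (3), using (9), gives $\sup_{a\le t}\|u_a\|_q\le C$. For $t/2\le a<a+h\le t$, formulas (3), (9) and (10) give

$$\|u_{a+h}-u_a\|_q\le C\sqrt h+C(h/a)^{1/4}+Ch^{1/4}\int_0^a(a-b)^{-3/4}db\le Ch^{1/4}.$$

Thus $F_a=\mathbf f_au_a$ is $\frac14$-Hölder from $[t/2,t]$ to $L^q$. By (3),

$$\nabla u_t=\nabla H_{t/2}u_{t/2}-\int_{t/2}^t\nabla H_{t-a}\nabla\cdot(F_a-F_t)\,da-2(H_{t/2}-I)\nabla\Delta^{-1}\nabla\cdot F_t.$$

By (9), the first term is bounded and the integrand has norm at most $C(t-a)^{-3/4}$. Lemma A.1(a) bounds the last term.

(b) Choose $a>1$ with $b:=a(1+e^{-\pi^2\delta/2})<2$. By (2), Hölder's inequality and Lemma A.1(b),

$$|\langle S_{\tau,t}u,v\rangle|\le C\big(\mathbb E|u(Y_\tau)v(Y_t)|^a\big)^{1/a}\le C\|u\|_b\|v\|_b.$$

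Take $q_0=b/(b-1)$.

(c) By (2), $\rho_t(Y_t)=\mathbb E[Z_{0,t}\mid Y_t]$. Apply Jensen's inequality and the moment bound in (2). ∎

**Lemma A.3** (Scores and densities). *Let Assumption 4.2 hold, let $p,\tilde p$ be densities with values in $[m,M]$, and let $t\in[t_0,T]$. Put $\psi=\log(p_t/\tilde p_t)$. Then*

$$\int p_t|\nabla\psi|^2+\mathrm{KL}(p_t\|\tilde p_t)\le C\|S_{(1-\eta)t}(\tilde p-p)\|_2^2,\tag{11}$$

$$\|p_t-\tilde p_t\|_{4/3}^2\le C\int\rho_t|\nabla\psi|^2.\tag{12}$$

*Proof.* Put $w=\tilde p_t-p_t$. Then

$$-\nabla\psi=\frac{\nabla w}{\tilde p_t}-\frac{w\nabla p_t}{p_t\tilde p_t},\qquad \mathrm{KL}(p_t\|\tilde p_t)\le\int\frac{w^2}{\tilde p_t}.$$

So the left side of (11) is at most

$$C\int\big(\rho_t^{-1}|\nabla w|^2+\rho_t^{-1}w^2+\rho_t^{-3}|\nabla p_t|^2w^2\big).$$

By Lemma A.2, $1/\rho_t$ and $\nabla p_t$ are bounded in every $L^q$ with $q<\infty$. Hölder's inequality therefore bounds this integral by $C(\|w\|_{q_0}^2+\|\nabla w\|_{q_0}^2)$. To obtain (11), apply Lemma A.2(b) on the first half of $[(1-\eta)t,t]$ and Lemma A.2(a) on the second half.

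For (12), let $\bar\psi=\int\psi$. Since $|\psi|\le\log(M/m)$, we have $|p_t-e^{\bar\psi}\tilde p_t|\le C\rho_t|\psi-\bar\psi|$. By Lemma A.1(c),

$$\|p_t-e^{\bar\psi}\tilde p_t\|_{4/3}\le C\|\rho_t\|_{12}\|\nabla\psi\|_{3/2}\le C\|\rho_t\|_{12}\,\|\rho_t^{-1/2}\|_6\,\|\rho_t^{1/2}\nabla\psi\|_2.$$

Both densities have mass one, so the same bound holds for $|1-e^{\bar\psi}|$. Lemma A.2(c) and $\|\tilde p_t\|_{4/3}\le C$ finish the proof. ∎

**Lemma A.4** (Locally sparse spectra). *Let $D\ge1$ be an integer, and write $\partial_I=\prod_{i\in I}\partial_i$.*

(a) *Among the sets $I$ with $1\le|I|\le\beta$, let $\mathcal F$ consist of the $D^\beta$ with the largest $\|\partial_Ih\|_2$, or of all of them if there are fewer. Then*

$$\|h-P_{\Lambda(\mathcal F)}h\|_2^2\le D^{-\sigma}|h|_{\beta,r}^2.$$

*If $D\ge d$, then $\Lambda(\mathcal F)=\mathbb Z^d$.*

(b) *If $|\mathcal F|\le D^\beta$ and $K\ge1$, then $\mathcal N_K(\Lambda(\mathcal F))\le D^\beta(CKD)^K$.*

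*Proof.* (a) Integrate by parts once in each variable of $I$. The boundary terms vanish because the resulting sines vanish at $0$ and $1$. Bessel's inequality gives

$$\sum_{\operatorname{supp}\nu\supset I}\langle h,e_\nu\rangle^2\le\|\partial_Ih\|_2^2.$$

The support of every discarded frequency contains some $I\notin\mathcal F$ with $1\le|I|\le\beta$. For such $I$ we have $\|\partial_Ih\|_2\le D^{-\beta/r}|h|_{\beta,r}$. Hence

$$\sum_{I\notin\mathcal F}\|\partial_Ih\|_2^2\le\big(D^{-\beta/r}|h|_{\beta,r}\big)^{2-r}|h|_{\beta,r}^r=D^{-\sigma}|h|_{\beta,r}^2.$$

The last assertion holds because there are at most $d^\beta$ sets $I$.

(b) Call a subset of the support of some $\nu\in\Lambda(\mathcal F)$ a *face*. A face of size $j$ is a union of $\lceil j/\beta\rceil$ members of $\mathcal F$, so there are at most $D^{j+\beta}$ faces of that size. If a face has size $j\ge\beta$, then $(j/\beta)^\beta\le\binom j\beta\le D^\beta$. Thus every face has size at most $\beta D$.

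Fix $\omega$, and suppose that $\nu\in\Lambda(\mathcal F)$ and $\mu=\nu-\omega$ satisfy $|\mu|^2\le K$. Then $|\operatorname{supp}\omega|\le\beta D+K$. The support of $\mu$ is the disjoint union of the face $\operatorname{supp}\mu\cap\operatorname{supp}\nu$ and a subset of $\operatorname{supp}\omega$. The number of possible supports is therefore at most

$$\sum_{j+j'\le K}D^{j+\beta}(\beta D+K)^{j'}\le(K+1)^2(\beta+K)^KD^{K+\beta}.$$

Since $\sum_i|\mu_i|\le K$, each support carries at most $2^K\binom{2K}K\le8^K$ vectors $\mu$. ∎

The last lemma is needed only for Theorem 4.6.

**Lemma A.5** (Coefficient inequality). *Let $1<r<2$, $\gamma=2/r-1$ and $q_j=2j/(j+\gamma)$. For $n\ge2$ and $1\le k\le n$, let $\mathcal I_k$ be the set of $\nu\in\{0,\dots,n\}^d$ with exactly $k$ nonzero entries. With $j=\lceil k/\beta\rceil$,*

$$\Big(\sum_{\nu\in\mathcal I_k}|\langle u,e_\nu\rangle|^{q_j}\Big)^{1/q_j}\le n^{C(1+\lceil\log_2j\rceil)}|u|_*.$$

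*Proof.* Primes denote conjugate exponents. Lemma A.1(e) gives, in one variable,

$$\Big\|\sum_{i=0}^na_ie_i\Big\|_{r'}^2\le a_0^2+2nr'\sum_{i=1}^na_i^2.$$

Tensorizing by Minkowski's inequality gives $\|v\|_{r'}\le(2nr')^{k/2}\|v\|_2$ on the span of $\{e_\nu:\nu\in\mathcal I_k\}$. We have $1/q_i'=(1-1/i)/2+1/(ir')$. Hölder's inequality and duality therefore give, for all $w$ and all $i\ge1$,

$$\Big(\sum_{\nu\in\mathcal I_k}\langle w,e_\nu\rangle^2\Big)^{1/2}\le(2nr')^{k/(2i)}\|w\|_{q_i}.\tag{13}$$

We induct on $j$, in all dimensions at once. If $j=1$, then $q_1=r$ and $|\langle u,e_\nu\rangle|\le\|\partial_{\operatorname{supp}\nu}u\|_1$. Each support occurs at most $n^\beta$ times, and $\sum_I\|\partial_Iu\|_1^r\le|u|_*^r$. This proves the base case.

If $j\ge2$, put $j_1=\lfloor j/2\rfloor$, $j_2=j-j_1$, $k_1=\beta j_1$ and $k_2=k-k_1$. Then $\lceil k_i/\beta\rceil=j_i$. Place each coordinate in a set $U$ independently with probability $k_1/k$. A given support meets $U$ in exactly $k_1$ points with probability at least $1/(k+1)$. So for some $U$, these supports carry at least a fraction $1/(k+1)$ of $\sum_{\mathcal I_k}|\langle u,e_\nu\rangle|^{q_j}$.

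Arrange the corresponding coefficients in a matrix $a$, with rows indexed by $\nu_U$ and columns by $\nu_{U^c}$. Hölder's inequality for mixed norms and Minkowski's inequality give

$$\|a\|_{\ell_{q_j}}\le\|a\|_{\ell_{q_{j_1}}(\ell_2)}^{j_1/j}\,\|a^\top\|_{\ell_{q_{j_2}}(\ell_2)}^{j_2/j}.$$

Let $u_x$ be the restriction of $u$ obtained by fixing the variables outside $U$ at $x$. Apply (13) to each function $x\mapsto\langle u_x,e_{\nu_U}\rangle$. Since $k_2/j_1\le2\beta$,

$$\|a\|_{\ell_{q_{j_1}}(\ell_2)}\le(2nr')^\beta\Big(\int\sum_{\nu_U}|\langle u_x,e_{\nu_U}\rangle|^{q_{j_1}}dx\Big)^{1/q_{j_1}}.$$

Now use the induction hypothesis for $u_x$, together with $q_{j_1}\le2$ and $\int|u_x|_*^2dx\le|u|_*^2$. The transpose is treated in the same way. Each halving of $j$ thus costs a factor at most $(n+1)(2nr')^\beta\le n^C$. ∎

### A.2 Proof of Theorem 3.1

For $u_t=S_tu$, the energy identity and Young's inequality give

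$$\frac d{dt}\|u_t\|_2^2=-\|\nabla u_t\|_2^2+2\int u_t\,\mathbf f\cdot\nabla u_t\le-(1-\eta)\|\nabla u_t\|_2^2+\frac{A^2}\eta\|u_t\|_2^2.$$

Also $\|\nabla u_t\|_2^2\ge\pi^2K(\|u_t\|_2^2-\|\Pi_Ku_t\|_2^2)$. Grönwall's inequality proves (5). Taking $K=0$ shows that $\|S_t\|_{2\to2}\le C$, and hence $\|G_K\|\le C$ for all $K$.

For (6) we work on the full space $L^2(\mathbb T^d)$, which can only increase Hilbert–Schmidt norms. Regard $Z_{0,\tau}$ as a function $Z(Y_0,B)$ of the starting point and the independent Brownian path. Put

$$Z_\omega(B)=\int Z(y,B)\chi_\omega(y)\,dy.$$

By (2) and $Y_\tau=Y_0+B_\tau$,

$$|\langle S_\tau\chi_\nu,\chi_\mu\rangle|^2=\big|\mathbb E\big[Z_{\nu-\mu}(B)\,\overline{\chi_\mu(B_\tau)}\big]\big|^2\le\mathbb E|Z_{\nu-\mu}(B)|^2.$$

Sum over $\nu\in\Lambda$ and $|\mu|^2\le K$. Each difference $\omega=\nu-\mu$ occurs at most $\mathcal N_K(\Lambda)$ times. Parseval's identity in the starting point gives

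$$\|\Pi_KS_\tau P_\Lambda\|_{\rm HS}^2\le\mathcal N_K(\Lambda)\,\mathbb EZ_{0,\tau}^2\le e^{A^2T}\mathcal N_K(\Lambda).$$

Integrating over $\tau$ proves (6). ∎

### A.3 Proof of Theorem 4.3: Upper Bound

We run the algorithm with tolerance $\eta$ and prove (8) with $7\eta$ in the exponent. Replacing $\eta$ by $\eta/7$ then gives the statement. Assume that $d\ge\ell^{4/\eta}$ and that $N$ is large. Taking $x=\log\ell$ in the definition of $\mathcal E$ shows that $\mathcal E(T)=o(\ell)$, uniformly in $d$.

**Step 1: the statistical error.** Every pair $(\Lambda,K)$ in the list satisfies $\mathcal N_K(\Lambda)\le N^{1-2\eta}$. For $r=2$, this follows from $\mathcal N_K(\mathbb Z^d)\le(2d+1)^K$. For $r<2$, we have $CK_j\le D_j^\eta$ and $D_J^\beta=N^{o(1)}$, so Lemma A.4(b) gives

$$\mathcal N_{K_j}(\Lambda)\le D_j^\beta N^{(1-3\eta)(1+\eta)}\le N^{1-2\eta}.$$

By (6), every $W\in\mathcal W$ has dimension at most $CN^{1-\eta}$. The list has one member if $r=2$. If $r<2$, then

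$$\log|\mathcal W|\le\log(J+1)+2D_J^\beta\log(d^\beta+1)\le N^{1-\eta/2}.$$

Since $p\le M$, the vectors used in the first step of Algorithm 1 have covariance at most $M\cdot\mathrm{Id}$. Put $h=\hat p-p$. By Lemma A.1(d), a union bound and the choice of $\hat p$, with probability at least $1-1/N$,

$$\max_{W\in\mathcal W}\|P_Wh\|_2^2\le CN^{-\eta/2}.\tag{14}$$

We work on this event. Note that $\int h=0$, $\|h\|_2\le C$ and $|h|_{\beta,r}\le C$.

**Step 2: one scale.** Let $(\Lambda,K)$ be a pair in the list, and put $W=W(\Lambda,K)$ and $u=P_\Lambda h$. The space $W$ lies in the range of $P_\Lambda$, so $P_Wu=P_Wh$. By the definition of $W$,

$$\langle u,G_Ku\rangle\le C\|P_Wh\|_2^2+N^{-\eta}\|u\|_2^2.$$

Combining this with (5), (14) and $K\le\ell$ gives, for all $t\le T$,

$$\|S_tP_\Lambda h\|_2^2\le Ce^{-(1-\eta)\pi^2Kt}\|P_\Lambda h\|_2^2+C\ell N^{-\eta/2}.\tag{15}$$

**Step 3: summing the scales.** We claim that

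$$\|S_th\|_2^2\le Ce^{-(1-6\eta)\mathcal E(t)}\qquad\text{for all }t\in[t_0/2,T].\tag{16}$$

For $r=2$, this follows from (15) with $\Lambda=\mathbb Z^d$, because $K\ge(1-3\eta)\ell/\log d-1$ and $\mathcal E(T)=o(\ell)$.

Let $r<2$. Apply Lemma A.4(a) to $h$ with $D=D_j$, obtaining nested families $\mathcal F_j$. Put $\mathcal F_{-1}=\emptyset$, so that $\Lambda(\mathcal F_{-1})=\{0\}$. Decompose

$$h=\sum_{j=0}^Jh_j+h_\infty,\qquad h_j=P_{\Lambda(\mathcal F_j)\setminus\Lambda(\mathcal F_{j-1})}h.$$

These families depend on the data. This is harmless, because (14) covers the whole list.

Put $x_j=\log(D_j/2)$. If $h_j\ne0$, then $x_j\le\log d$. Moreover $\|h_j\|_2^2\le\ell^Ce^{-\sigma x_j}$. For $j\ge1$ this follows from Lemma A.4(a), and for $j=0$ it follows from $D_0\le\ell^C$. Finally, $(1-\eta)K_j\ge(1-5\eta)\ell/x_j$ for large $N$. Thus (15) gives

$$\|S_th_j\|_2^2\le\ell^Ce^{-(1-5\eta)\mathcal E(t)}+C\ell N^{-\eta/2}.$$

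If $d\le D_J$, then $h_\infty=0$. Otherwise $\mathcal E(t)\le C\sqrt\ell$, and

$$\|S_th_\infty\|_2^2\le Ce^{-\sigma\ell^{2/3}}\le Ce^{-\mathcal E(t)}.$$

There are at most $\ell$ terms in the decomposition. Since $c\sqrt\ell\le\mathcal E(t)=o(\ell)$, the triangle inequality proves (16).

**Step 4: the score.** Apply (11) and (16), and use $\mathcal E((1-\eta)t)\ge(1-\eta)\mathcal E(t)$. This proves (8) with $7\eta$. Outside the event (14), inequality (11) bounds the loss by $C$. That event therefore contributes at most $C/N\le Ce^{-\mathcal E(t)}$ to the risk. ∎

### A.4 Proof of Theorem 4.3: Lower Bound

Fix $t\in[t_0,T]$, and let $x_*$ attain the minimum defining $\mathcal E(t)$. For $d\ge\ell^{4/\eta}$ and large $N$, we have $x_*\ge(4/\eta)\log\ell$. Set

$$k=\lceil(1+\eta)\ell/x_*\rceil,\qquad D=\lfloor e^{x_*}/\ell\rfloor,\qquad\lambda=e^{-\pi^2t/2}.$$

Then $k\le\ell$, $D\ge\ell^3$ and $kD\le d$. For any fixed $C_1$ and large $N$,

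$$\log(D/C_1)\ge x_*-2\log\ell\ge\frac{x_*}{1+\eta},\qquad\text{so}\qquad \frac N{D^k}\le C_1^{-k}.\tag{17}$$

**Step 1: the prior.** Choose disjoint blocks $I_1,\dots,I_k$ of $D$ coordinates each. Let $\xi$ be a standard Gaussian vector indexed by $I_1\times\dots\times I_k$, and put

$$\phi_\xi(x)=D^{-k/2}\sum_{i_1,\dots,i_k}\xi_{i_1\dots i_k}\prod_{b=1}^k\sqrt2\cos\pi x_{i_b}.$$

Then $\|\phi_\xi\|_2^2=|\xi|^2/D^k$. The covariance of this field is

$$\kappa(x,y)=\prod_{b=1}^k\frac2D\sum_{i\in I_b}\cos\pi x_i\cos\pi y_i.$$

Let $Q_b(x)=\frac2D\sum_{i\in I_b}\cos^2\pi x_i$. Summing over the blocks in which the derivatives fall gives

$$\mathbb E_\xi|\nabla^j\phi_\xi(x)|^2\le(2\pi^2k)^j\prod_b\max\{1,Q_b(x)\}.$$

Under Lebesgue measure the $Q_b$ are independent, lie in $[0,2]$ and satisfy $\int|Q_b-1|\le D^{-1/2}$. Gaussian moment comparison and $D\ge k^2$ therefore give, for $0\le j\le\beta$ and every $a\ge2$,

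$$\mathbb E_\xi\int|\nabla^j\phi_\xi|^a\le C_ak^{ja/2}\big(1+C_aD^{-1/2}\big)^k\le C_a'k^{ja/2}.\tag{18}$$

By the chain rule for higher derivatives and Hölder's inequality, $\mathbb E|\sin\phi_\xi|_{\beta,2}^a\le C_ak^{a\beta/2}$. Define

$$\mathcal G=\{\xi:|\sin\phi_\xi|_{\beta,2}\le C_2e^{\eta t_0k}\}.$$

Take $a\ge2\pi^2T/(\eta t_0)$, and then take $C_2$ large. Markov's inequality gives $\mathbb P(\mathcal G^c)\le c_0e^{-\pi^2Tk}$ for any prescribed $c_0>0$. Put

$$h_\xi=\mathbf 1_{\mathcal G}(\xi)\sin\phi_\xi,\qquad p^\xi=1+\epsilon h_\xi,\qquad\epsilon=c(kD)^{-\sigma/2}e^{-\eta t_0k}.$$

The reflection $x_i\mapsto1-x_i$ for all $i\in I_1$ changes the sign of $h_\xi$, so $\int p^\xi=1$. At most $(kD+1)^\beta$ derivatives of $h_\xi$ of order at most $\beta$ are nonzero. Hölder's inequality then gives $|h_\xi|_{\beta,r}\le(kD+1)^{\sigma/2}|h_\xi|_{\beta,2}$. Thus $p^\xi\in\mathcal P$ for every $\xi$ when $c$ is small.

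**Step 2: the signal survives the drift.** Gaussian integration by parts gives

$$\mathbb E_\xi[\sin\phi_\xi(x)\,\phi_\xi(y)]=\kappa(x,y)e^{-\kappa(x,x)/2}.$$

Put $U=\lambda^{-k}\kappa(Y_0,Y_t)$ and $V=\kappa(Y_0,Y_0)$. By (2),

$$\mathbb E_\xi\langle S_t\sin\phi_\xi,\phi_\xi\rangle=\lambda^k\,\mathbb E\big[Z_{0,t}\,Ue^{-V/2}\big].$$

The coordinates of $Y$ are independent. Each of $U$ and $V$ is therefore a product of $k$ independent averages with mean one and variance at most $C/D$. Hence $\mathbb E(U-1)^2+\mathbb E(V-1)^2\le Ck/D$.

We have $|Ue^{-V/2}-e^{-1/2}|\le|U-1|+|V-1|$, while $\mathbb EZ_{0,t}=1$ and $\mathbb EZ_{0,t}^2\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[Z_{0,t}\,Ue^{-V/2}\big]\ge e^{-1/2}-C\sqrt{k/D}\ge\tfrac12.$$

The event $\mathcal G^c$ contributes at most $C\,\mathbb P(\mathcal G^c)^{1/2}$ in absolute value to $\mathbb E_\xi\langle S_t\sin\phi_\xi,\phi_\xi\rangle$. This is at most $\lambda^k/8$ when $c_0$ is small. Consequently,

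$$\mathbb E\langle S_th_\xi,\phi_\xi\rangle\ge\tfrac38\lambda^k.\tag{19}$$

**Step 3: the data do not reveal the signal.** Let $\mathcal D$ consist of $N$ samples from $p^\xi$, together with any independent randomness used by the estimator. The mutual information satisfies

$$I(\xi;\mathcal D)\le N\,\mathbb E\,\mathrm{KL}(p^\xi\|1)\le N\epsilon^2\le N.$$

A law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to the standard Gaussian. So $\bar\xi=\mathbb E[\xi\mid\mathcal D]$ satisfies $\mathbb E|\bar\xi|^2\le2N$.

Let $\xi'$ be a posterior draw, conditionally independent of $\xi$ given $\mathcal D$. By (17) with $C_1$ large,

$$|\mathbb E\langle S_th_{\xi'},\phi_\xi\rangle|=|\mathbb E\langle S_th_{\xi'},\phi_{\bar\xi}\rangle|\le C\sqrt{N/D^k}\le\tfrac18\lambda^k.$$

Together with (19), this gives $\mathbb E\langle p_t^\xi-p_t^{\xi'},\phi_\xi\rangle\ge\epsilon\lambda^k/4$. By (18), $\mathbb E\|\phi_\xi\|_4^2\le C$. Hölder's inequality yields

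$$\mathbb E\|p_t^\xi-p_t^{\xi'}\|_{4/3}^2\ge c\,\epsilon^2\lambda^{2k}.\tag{20}$$

**Step 4: the score.** Let $\hat s$ be any estimator. The pairs $(\mathcal D,\xi)$ and $(\mathcal D,\xi')$ have the same law, and $\rho_t\le p_t^\xi/m$. The triangle inequality therefore gives

$$\mathbb E\int\rho_t\,|\nabla\log p_t^\xi-\nabla\log p_t^{\xi'}|^2\le\frac4m\,\mathbb E\|\hat s-\nabla\log p_t^\xi\|_{L^2(p_t^\xi)}^2.$$

By (12) and (20), the Bayes risk of $\hat s$ is at least

$$c(kD)^{-\sigma}e^{-2\eta t_0k}e^{-\pi^2tk}\ge cD^{-\sigma}e^{-(1+\eta)\pi^2tk}\ge ce^{-(1+\eta)^2\mathcal E(t)}.$$

Replacing $\eta$ by $\eta/3$ proves the lower bound in (7). ∎

### A.5 Proof of Theorem 4.6

The lower bound follows from Theorem 4.3 and $\mathcal P\subset\mathcal P_*$.

For the upper bound we may assume $r>1$. Indeed, $\mathcal P_*$ grows with $r$, and $\sigma$ is continuous in $r$. Put $n=\lceil\ell\rceil$ and suppose that $\log d\le N^\eta$. Run Algorithm 1 over $\mathcal P_*$, taking for $\mathcal W$ the lines $\mathbb Re_\nu$ with $|\nu|^2\le n$.

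Since $\log|\mathcal W|\le n\log(d+1)$, the argument for (14) applies again. With probability at least $1-1/N$, the error $h=\hat p-p$ satisfies

$$\max_{|\nu|^2\le n}\langle h,e_\nu\rangle^2\le N^{-(1-2\eta)},\qquad|h|_*\le2R.$$

In the notation of Lemma A.5,

$$1-\frac{q_j}2=\frac\gamma{j+\gamma}\ge\frac\sigma{k+2\beta}.$$

Interpolating between that lemma and the bound on the largest coefficient gives

$$\sum_{\nu\in\mathcal I_k,\ |\nu|^2\le n}\langle h,e_\nu\rangle^2\le e^{C(\log\ell)^2}\exp\Big(-\frac{(1-2\eta)\sigma\ell}{k+2\beta}\Big).$$

Without drift, $S_te_\nu=e^{-\pi^2|\nu|^2t/2}e_\nu$. Hence, for $t\in[t_0/2,T]$,

$$\|S_th\|_2^2\le Ce^{-\pi^2tn}+e^{C(\log\ell)^2}\sum_{k=1}^n\exp\Big(-\pi^2tk-\frac{(1-2\eta)\sigma\ell}{k+2\beta}\Big).$$

By the arithmetic–geometric mean inequality, each summand is at most $C\exp\big(-2\pi\sqrt{(1-2\eta)\sigma t\ell}\big)$. Since $(\log\ell)^2=o(\sqrt\ell)$, inequality (16) holds. Step 4 of Appendix A.3 and a rescaling of $\eta$ complete the proof. ∎
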